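\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\size}{size}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{An Unavoidable Error Plateau in Identifying a System\\ from Few Rollouts of a Similar Time-Varying System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately a linear system can be identified from $N_p$ rollouts of length $T$ of a time-varying auxiliary system whose matrices stay within $\epsilon$ of the true ones. We use the Gaussian model of Xin, Ye, Chiu and Sundaram, with a contractive true system and an input-to-noise ratio $\sigma\ge1$. When the numbers of states and inputs are both of order $d$, the minimax error attainable from the auxiliary data is of order
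\[
\epsilon+\sqrt{\frac{d}{N_pT}}+\min\Big\{\epsilon^2\sigma^2,\ \frac{d}{N_p\sqrt T}\Big\},
\]
provided that $\epsilon^2\sigma^2\log(2\sigma)$ is small, $T\le e^d$, and mild burn-in conditions hold. The last term is absent for time-invariant auxiliary systems. It creates a plateau that no estimator can leave early: below the plateau, the sample complexity of a single rollout is quadratic in $d$. In particular, stronger inputs can make identification harder. We attain the rate with a least squares method that has signed, input-dependent weights. We also give examples in which every fixed choice of nonnegative weights loses a factor of order $\sqrt T$.
\end{abstract}

\section{Introduction}

The finite sample theory of linear system identification is well developed, both for one long trajectory \cite{simchowitz,sarkar} and for many independent ones \cite{dean,tu}. When experiments on the system of interest are scarce, a simulator or a second plant can supply more data, although with slightly different dynamics. Xin, Ye, Chiu and Sundaram \cite{xin} studied this situation for a system with $n$ states and $p$ inputs. They allowed the auxiliary system to vary in time, and analyzed least squares with one weight per time step. Their guarantee requires at least $8(n+p)$ rollouts from each system, and they raised the question of a sharper dependence on the rollout length $T$.

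Later work has mostly considered time-invariant systems. The journal version \cite{xinj} takes the auxiliary system to be time-invariant and removes the requirement on the number of rollouts. For stable systems, its bound is governed by the total number of samples. Collections of time-invariant systems are treated in \cite{wang,modi}. Minimax results are available for transfer between two static regressions \cite{lei,zhang}, and parameter perturbations that are independent over time are studied in \cite{xing}. We are not aware of a lower bound that accounts for time variation in the auxiliary system. These results suggest that $N_p$ rollouts of a stable system within distance $\epsilon$ of the true one should give an error of order $\epsilon+\sqrt{d/(N_pT)}$, where $d=n+p$.

We show that this is false in the model of \cite{xin}, and we find the correct rate. We consider contractive true systems with isotropic Gaussian inputs and noise. Let $\sigma\ge1$ be the ratio of the input and noise standard deviations, and let $\gamma=\epsilon^2\sigma^2$. When $n$ and $p$ are comparable and $T\le e^d$, our results are as follows.
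\begin{itemize}
\item For $\gamma\le1$, every estimator based on the auxiliary data has worst-case error at least of order $\min\{\gamma,d/(N_p\sqrt T)\}$ (Theorem~\ref{thm:lower}). Thus the threshold of about $d$ rollouts in \cite{xin} reflects a property of the problem itself.
\item When $\gamma\log(2\sigma)$ is small and burn-in conditions hold, a closed-form estimator matches the lower bound, even with one rollout (Theorem~\ref{thm:upper}). This gives the minimax error up to constants, for any amount of data from the true system (Corollary~\ref{cor:rate}).
\item For small $\gamma$, and any fixed weights under which no sample carries more than a small multiple of $1/d$ of the total, the estimator of \cite{xin} has worst-case error at least of order $\min\{\gamma,\sqrt{d/N_p},\sqrt{d/(N_rT)}\}$. Here $N_r$ is the number of true rollouts (Theorem~\ref{thm:wls}). The two auxiliary terms do not improve with $T$.
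\end{itemize}

The closest phenomenon we know is due to Tu, Frostig and Soltanolkotabi \cite{tu}. They obtain a squared prediction error of the form $n^2/(N^2T)$ with $N\lesssim n$ rollouts of a correctly specified, marginally stable system. The cause there is long memory. Our hard systems forget their state in two steps, and the cause is model difference.

Our lower bound builds on the non-identifiability of Gaussian errors-in-variables models \cite{reiersol}. Our estimator draws on identification through heteroscedasticity \cite{lewbel} and on extrapolating a variance to zero \cite{cook}. Its off-diagonal weights have the form of the second-order bias corrections of Robins et al.\ \cite{robins}.

\section{Mathematical notation and terminology}

The symbols $*$ and $\dagger$ denote the transpose and the pseudoinverse, and $e_j$ is the $j$th coordinate vector. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_{L^q}=(\E\|Y\|^q)^{1/q}$. The Kullback--Leibler divergence is $\KL$.

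The letters $c$ and $C$ stand for sufficiently small and sufficiently large positive constants, which may change between occurrences. They depend only on the parameter $\rho$ below, and on $K$ in statements where $K$ appears. We write $a\asymp b$ if $cb\le a\le Cb$, and we set $1/0=\infty$.

\section{Problem formulation and algorithm}

The true and auxiliary systems are
\begin{equation}
\bar x_{k+1}=\bar A\bar x_k+\bar B\bar u_k+\bar w_k,\qquad
x_{k+1}=\hat A_kx_k+\hat B_ku_k+w_k,
\end{equation}
with states in $\R^n$ and inputs in $\R^p$. We observe the states and inputs of $N_r\ge0$ true rollouts and $N_p\ge1$ auxiliary rollouts, each with $T$ transitions. Initial states and noises are $\mathcal N(0,I_n)$, inputs are $\mathcal N(0,\sigma^2I_p)$ with $\sigma\ge1$, and all of these are independent. This is the model of \cite{xin} with the same excitation for both systems, measured in units of the noise.

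Let $\Theta=[\bar A\ \ \bar B]$, $\hat\Theta_k=[\hat A_k\ \ \hat B_k]$ and $\Delta_k=\hat\Theta_k-\Theta$. Fix $\rho\in[1/2,1)$. An \emph{instance} is a choice of these matrices with
\begin{equation}\label{eq:class}
\|\bar A\|\le\rho,\qquad\|\bar B\|\le1,\qquad\max_k\|\Delta_k\|\le\epsilon .
\end{equation}
As in \cite{xin}, the sequence $(\Delta_k)$ is deterministic and common to all auxiliary rollouts, so it cannot react to the inputs or the noise. We write
\[
d=n+p,\qquad\gamma=\epsilon^2\sigma^2,\qquad N=N_p .
\]
The \emph{error} of an estimate is its distance from $\Theta$ in spectral norm. The \emph{minimax error} $\mathcal R$ is the infimum of all $\tau$ such that some estimator has error at most $\tau$ with probability at least $3/4$ on every instance. Estimators may know $\epsilon$, $\sigma$ and $\rho$.

The method of \cite{xin} gives weight $1$ to each true sample and weight $q_k\ge0$ to each auxiliary sample at time $k$. Index all samples by $t$, and let $\pi_t$ be these weights normalized to sum to one. With $z_t$ the stacked state and input, and $x_t^+$ the next state, the estimate is
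\begin{equation}\label{eq:wls}
\Theta_{WLS}=\Big(\sum_t\pi_tx_t^+z_t^*\Big)\Big(\sum_t\pi_tz_tz_t^*\Big)^{-1}.
\end{equation}

Time variation biases this estimate. The deviation $\Delta_{k-1}$ can leak the input $u_{k-1}$ into a weakly excited coordinate of $x_k$. The deviation $\Delta_k$ can then leak the same input, now stored in another coordinate, into $x_{k+1}$. Each leak has size $\epsilon\sigma$, so least squares sees a spurious coefficient of size $\gamma$.

Our algorithm removes this effect by simulating the response to the inputs and cancelling it in expectation. A boldface letter denotes the matrix whose $N$ columns are the copies of a vector in the $N$ auxiliary rollouts, so that $\mathbf x_k\in\R^{n\times N}$. For a confidence parameter $\delta\in(0,1)$, define
\begin{gather*}
D=d+\log\frac T\delta,\qquad\eta_0=\sqrt{\frac D{NT}},\qquad\eta=\sqrt{\frac{D(D+N)}{N^2T}},\\
\rho_1=\frac{1+\rho}2,\qquad h=\Big\lceil\frac{2\log(2\sigma)}{\log(1/\rho_1)}\Big\rceil,\qquad L=\lfloor T/4\rfloor .
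\end{gather*}
Note that $h\asymp\log(2\sigma)$ and $\sigma\rho_1^h\le1$. We use the time windows $\mathcal K_1=\{L,\dots,2L-1\}$ and $\mathcal K_2=\{3L,\dots,4L-1\}$.

\begin{algorithm}[H]
\caption{System Identification Using Signed Weights}\label{alg}
\begin{algorithmic}[1]
\State Compute $\tilde\Theta=[\tilde A\ \ \tilde B]=\big(\sum_{k\in\mathcal K_1}\mathbf x_{k+1}\mathbf z_k^*\big)\big(\sum_{k\in\mathcal K_1}\mathbf z_k\mathbf z_k^*\big)^{-1}$. If $\eta\ge\gamma$, return $\tilde\Theta$.
\State In each rollout and for $k\in\mathcal K_2$, compute
\[
\tilde x_k=\sum_{j=1}^h\tilde A^{j-1}\tilde Bu_{k-j},\qquad r_k=x_k-\tilde x_k,\qquad y_k=x_{k+1}-\tilde A\tilde x_k-\tilde Bu_k .
\]
\State With $\tilde P=\sigma^2\sum_{j=0}^{h-1}\tilde A^j\tilde B\tilde B^*\tilde A^{j*}$ and $n_0=\operatorname{rank}\tilde P$, form the weight matrices
\[
F_k=I_N-\frac{\tilde{\mathbf x}_k^*\tilde P^\dagger\tilde{\mathbf x}_k-n_0I_N}{N+1}.
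\]
\State Return $[\check A\ \ \tilde B]$, where $\check A=\big(\sum_{k\in\mathcal K_2}\mathbf y_kF_k\mathbf r_k^*\big)\big(\sum_{k\in\mathcal K_2}\mathbf r_kF_k\mathbf r_k^*\big)^{-1}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
With many rollouts, one could eliminate $\tilde{\mathbf x}_k$ by projecting onto the complement of its row space. That projection is zero when $N\le n_0$. The matrix $F_k$, which need not be positive semidefinite, eliminates $\tilde{\mathbf x}_k$ in expectation for every $N\ge1$. Its fluctuations produce the term $d/(N\sqrt T)$, and the lower bound will show that this cost is necessary.
\end{remark}

\section{Analysis of the System Identification Error}

We first construct auxiliary systems that nearly conceal a column of $\bar A$. We then develop the estimates needed for Algorithm~\ref{alg}, and finally state the matching bounds.

\subsection{Intermediate Results}

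We use the following standard facts.

\begin{lemma}\label{lem:tools}
(a) \cite[Theorems 4.4.5 and 4.6.1]{vershynin} Let $V\in\R^{a\times b}$ have i.i.d.\ $\mathcal N(0,1)$ entries. For $t\ge0$, with probability at least $1-4e^{-t}$,
\[
\|V\|\le C\sqrt{a+b+t},\qquad\|V^*V-aI_b\|\le C\big(\sqrt{a(b+t)}+b+t\big).
\]
(b) (Gaussian Poincar\'e inequalities, see \cite{adamczak}.) Let $f$ be an integrable, locally Lipschitz function of a standard Gaussian vector. Then $\Var f\le\E\|\nabla f\|^2$, and $\|f-\E f\|_{L^q}\le C\sqrt q\,\|\nabla f\|_{L^q}$ for $q\ge2$.
\end{lemma}

For the construction, let $n\ge3$ and put
\[
m=\min\{p,\lfloor(n-1)/2\rfloor\},\qquad\ell=1+\frac{\log T}m .
\]
Select disjoint blocks of the state, $x^{(1)}\in\R^m$, $x^{(2)}\in\R$ and $x^{(3)}\in\R^m$, and let $v_k$ consist of the first $m$ inputs. For $a,g_k\in\R^m$ and $H_k\in\R^{m\times m}$, consider
\begin{equation}\label{eq:hard}
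\begin{aligned}
x^{(1)}_{k+1}&=v_k+w_k^{(1)},\\
x^{(2)}_{k+1}&=g_{k+1}^*v_k+w_k^{(2)},\\
x^{(3)}_{k+1}&=a\,x_k^{(2)}+H_kx_k^{(1)}+w_k^{(3)}.
\end{aligned}
\end{equation}
Any remaining states are pure noise. The true system $\Theta_a$ is \eqref{eq:hard} with all $g_k$ and $H_k$ equal to zero. It has $\|\bar A\|=\|a\|$ and $\|\bar B\|=1$. The auxiliary system is \eqref{eq:hard} itself, so $\|\Delta_k\|=\max\{\|g_{k+1}\|,\|H_k\|\}$.

\begin{proposition}\label{prop:kl}
Let $0<\beta\le1$. For each $a$ with $\|a\|\le\beta/3$, there is a distribution of the sequence $(g_k,H_k)$, independent of the inputs, noises and initial states, with the following properties. With probability at least $0.9$, we have $\max_k\|\Delta_k\|^2\le C_1\beta\ell/\sigma^2$, where $C_1$ is an absolute constant. The resulting law $P_a$ of all observed data satisfies
\begin{equation}\label{eq:kl}
\KL(P_a\|P_0)\le C\|a\|^2\Big(N_rT+N+\frac{N^2T}m\Big).
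\end{equation}
\end{proposition}

\begin{proof}
Write $a=\alpha e$ with $\alpha\ge0$ and $\|e\|=1$. Let $g,f\in\R^m$ have i.i.d.\ centered Gaussian coordinate pairs with covariance
\[
\frac1m\begin{bmatrix}\beta/\sigma^2&-\alpha(1+\beta)/\sigma^2\\[2pt]-\alpha(1+\beta)/\sigma^2&\ \big(\beta+\alpha^2(1+\beta)\big)/(\sigma^2+1)\end{bmatrix}.
\]
This matrix is positive definite, because $\alpha^2(1+\beta)^2\le4\beta^2/9$ and $\sigma^2+1\le2\sigma^2$. Independently, let $H'$ have i.i.d.\ centered Gaussian entries of variance $\beta/(m(\sigma^2+1))$, and set
\[
H=ef^*+(I_m-ee^*)H'.
\]
Take $H_0=0$, and let $(g_k,H_k)$, $1\le k\le T$, be independent copies of $(g,H)$. When $a=0$, the matrix $H$ is independent of $g$ and distributed as $H'$, so $P_0$ does not depend on $e$. Each of $g$, $f$ and $H'$ has i.i.d.\ entries of variance at most $2\beta/(m\sigma^2)$, and $\|H\|\le\|f\|+\|H'\|$. Lemma~\ref{lem:tools}(a) and a union bound over $k$ give the claim about $\Delta_k$.

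By the chain rule, the true rollouts contribute $\alpha^2N_rT/2$ to the divergence. The auxiliary data split into independent blocks. The block $(\mathbf x_0^{(2)},\mathbf x_1^{(3)})$ contributes $\alpha^2N/2$. The only other blocks whose laws depend on $a$ are
\[
(\mathbf v_{k-1},\ \mathbf x_k^{(1)},\ \mathbf x_k^{(2)},\ \mathbf x_{k+1}^{(3)}),\qquad1\le k\le T-1 .
\]

Fix such a block and condition on $U=\mathbf v_{k-1}$ and $X=\mathbf x_k^{(1)}$. This pair is independent of $(g_k,H_k)$, and its law does not depend on $a$. The component $(I_m-ee^*)\mathbf x_{k+1}^{(3)}$ is conditionally independent of the rest of the block, and has the same conditional law under $P_a$ and $P_0$. What remains are the two vectors in $\R^N$
\[
s=\mathbf x_k^{(2)*}=U^*g+w,\qquad s'=\mathbf x_{k+1}^{(3)*}e=\alpha s+X^*f+w',
\]
where $w,w'$ are independent standard Gaussian vectors. Conditionally, $(s,s')$ is centered Gaussian. Call its covariance $M_a$, and define
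\[
E_1=\frac{U^*U}{m\sigma^2}-I_N,\qquad E_2=\frac{X^*U}{m\sigma^2}-I_N,\qquad E_3=\frac{X^*X}{m(\sigma^2+1)}-I_N .
\]
Substituting the covariance of $(g,f)$, we find that the blocks of $M_a$ are
\begin{align*}
\Cov(s)&=(1+\beta)I_N+\beta E_1,\\
\Cov(s',s)&=\alpha\big[\beta E_1-(1+\beta)E_2\big],\\
\Cov(s')&=(1+\beta)I_N+\beta E_3+\alpha^2\big[\beta E_1+(1+\beta)(E_3-E_2-E_2^*)\big].
\end{align*}
Thus $\alpha$ is visible only through the fluctuations $E_j$. Each entry of each $E_j$ is an average of $m$ independent centered variables of variance at most $3$. Hence
\[
\E\|M_a-M_0\|_F^2\le C\alpha^2N^2/m .
\]
Moreover, $M_0\succeq I$, and $M_a$ dominates the covariance of $(w,\alpha w+w')$, so $M_a\succeq(1-\alpha)^2I\succeq\frac49I$. The conditional divergence is at most the sum of the divergences in both directions, which equals
\[
\tfrac12\tr\big[M_0^{-1}(M_a-M_0)M_a^{-1}(M_a-M_0)\big]\le\tfrac98\|M_a-M_0\|_F^2 .
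\]
Averaging over $(U,X)$ and summing over $k$ proves \eqref{eq:kl}.
\end{proof}

For the upper bounds, we iterate the Poincar\'e inequality, following \cite{adamczak}.

\begin{lemma}\label{lem:poly}
Let $M$ have at most $d$ rows and $d$ columns, with entries that are polynomials of degree at most four in a standard Gaussian vector. Let $q\ge5d$. Suppose that for all unit vectors $v,v'$, the polynomial $\phi=v^*Mv'$ satisfies $\Var\phi\le\alpha_1^2$ and $\|\nabla^2\phi\|_{L^q}\le\alpha_2$. Then, with probability at least $1-e^{5d-q}$,
\[
\|M-\E M\|\le C(\sqrt q\,\alpha_1+q\alpha_2).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:tools}(b) to $\phi$ and then to $\|\nabla\phi\|$, whose gradient has norm at most $\|\nabla^2\phi\|$. The Hermite expansion gives $\E\|\nabla\phi\|^2\le4\Var\phi$. Therefore $\|\phi-\E\phi\|_{L^q}\le C(\sqrt q\,\alpha_1+q\alpha_2)$. The norm $\|M-\E M\|$ is at most twice the maximum of $|\phi-\E\phi|$ over $v,v'$ in $1/4$-nets of the unit spheres. The nets can be chosen to give at most $9^{2d}\le e^{5d}$ pairs. Markov's inequality and a union bound finish the proof.
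\end{proof}

Collect the initial state, noises and scaled inputs $u_k/\sigma$ of one rollout in a standard Gaussian vector $\omega$, treating $x_0$ as $w_{-1}$. A \emph{linear sequence} $a=(a_k)$ is a finite sequence of vectors, each of dimension at most $d$, that are linear in $\omega$. Define
\[
\size(a)=\max_k\|\Cov(a_k)\|^{1/2},\qquad\gain(a)=\max_{\|\omega\|=1}\Big(\sum_k\|a_k(\omega)\|^2\Big)^{1/2}.
\]
Both are seminorms, and $\size(a)\le\gain(a)$. We record three further properties.
\begin{itemize}
\item[(P1)] If each $a_k$ depends only on the variables at times $k-h,\dots,k$, then $\gain(a)\le\sqrt{h+1}\,\size(a)$. Indeed, each variable enters at most $h+1$ terms.
\item[(P2)] If $a$ starts at zero and $a_{k+1}=J_ka_k+b_k$ with $\|J_k\|\le\rho_1$, then $\size(a)\le\size(b)/(1-\rho_1)$ and $\gain(a)\le\gain(b)/(1-\rho_1)$. This follows from the triangle inequality.
\item[(P3)] Let $\phi=\sum_t\pi_t(v^*a_t)(b_t^*v')$, where $t$ runs over samples from independent rollouts, the $\pi_t\ge0$ are fixed, and $v,v'$ are unit vectors. Then
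\[
\Var\phi\le2\gain(a)^2\size(b)^2\sum_t\pi_t^2,\qquad\|\nabla^2\phi\|\le2\gain(a)\gain(b)\max_t\pi_t .
\]
Indeed, $\phi$ is a quadratic form with matrix $\mathcal A^*\diag(\pi)\mathcal B$. Here $\|\mathcal A\|\le\gain(a)$, $\|\mathcal B\|\le\gain(b)$, and the rows of $\mathcal B$ have norm at most $\size(b)$. If the rollouts come from two systems, we use the larger of the two sizes or gains.
\end{itemize}

Let $\Sigma$ be the stationary covariance of the stacked state and input of the true system. It is block diagonal with input block $\sigma^2I_p$, and $I\preceq\Sigma\preceq C\sigma^2I$. The next result controls the first step of Algorithm~\ref{alg}.

\begin{proposition}\label{prop:ols}
Suppose that $\gamma h\le c$, $NT\ge CDh$ and $T\ge Ch$. On every instance, with probability at least $1-2\delta$,
\begin{equation}\label{eq:ols}
\|\tilde\Theta-\Theta\|\le C(\epsilon+\gamma+\eta_0),\qquad\|(\tilde\Theta-\Theta)\Sigma^{1/2}\|\le C(\sqrt\gamma+\eta_0).
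\end{equation}
\end{proposition}

\begin{proof}
Since $\epsilon\le\sqrt\gamma$ is small, $\|\hat A_k\|\le\rho_1$. Let $z_k^\circ=(x_k^\circ,u_k)$ be generated by the true system from the same $\omega$ as $z_k$. We have $x_{k+1}-x_{k+1}^\circ=\bar A(x_k-x_k^\circ)+\Delta_kz_k$, so (P2) gives
\[
\gain(z),\ \gain(z^\circ)\le C\sigma,\qquad\gain(z-z^\circ)\le C\epsilon\sigma=C\sqrt\gamma .
\]
For $k\ge L$, we have $0\preceq\Sigma-\Cov(z_k^\circ)\preceq C\sigma^2\rho^{2k}I\preceq\frac12I$. Put $b_k=\Sigma^{-1/2}z_k$ for $k\in\mathcal K_1$. It follows that
\begin{equation}\label{eq:cov}
\|\Cov(z_k)-\Sigma\|\le C\epsilon\sigma^2+\tfrac12,\qquad\tfrac14I\preceq\Cov(b_k)\preceq4I .
\end{equation}
Split $z_k^\circ$ into $(\bar A^hx_{k-h}^\circ,0)$ and a remainder. The first part has gain at most $C\sigma\rho^h\le C$. The remainder depends only on times $k-h,\dots,k$, and its covariance is at most $\Sigma$. By (P1), $\gain(b)\le C\sqrt h$.

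We apply Lemma~\ref{lem:poly} with $q=5D$, so that each application fails with probability at most $\delta$. Let $S=\frac1{NL}\sum_{k\in\mathcal K_1}\mathbf z_k\mathbf z_k^*$. By (P3), the matrix $\Sigma^{-1/2}S\Sigma^{-1/2}$ is within $C(\sqrt h\,\eta_0+h\eta_0^2)\le1/8$ of its mean. Hence $S\succeq\Sigma/8$.

Let $\bar\Delta$ be the average of $\Delta_k$ over $\mathcal K_1$, and let $a_k=w_k+(\Delta_k-\bar\Delta)z_k$. Then $\gain(a)\le C$, and
\[
(\tilde\Theta-\Theta-\bar\Delta)S=G,\qquad G=\frac1{NL}\sum_{k\in\mathcal K_1}\mathbf a_k\mathbf z_k^* .
\]
The matrices $\Delta_k-\bar\Delta$ sum to zero, so \eqref{eq:cov} gives
\begin{equation}\label{eq:bias}
\|\E G\|=\Big\|\frac1L\sum_{k\in\mathcal K_1}(\Delta_k-\bar\Delta)\big(\Cov(z_k)-\Sigma\big)\Big\|\le C(\gamma+\epsilon).
\end{equation}
A second application of Lemma~\ref{lem:poly} and (P3) gives
\[
\|(G-\E G)\Sigma^{-1/2}\|\le C(\eta_0+\sqrt h\,\eta_0^2)\le C\eta_0 .
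\]
Therefore $\|(\tilde\Theta-\Theta-\bar\Delta)\Sigma^{1/2}\|\le8\|G\Sigma^{-1/2}\|\le C(\epsilon+\gamma+\eta_0)$. Both claims follow from $\|\bar\Delta\|\le\epsilon$, $I\preceq\Sigma\preceq C\sigma^2I$ and $\epsilon+\gamma\le2\sqrt\gamma$.
\end{proof}

We now turn to the signed weights. For $V\in\R^{n_0\times N}$, write
\[
F(V)=I_N-\frac{V^*V-n_0I_N}{N+1}.
\]

\begin{proposition}\label{prop:signed}
Let $a,b,\nu$ be linear sequences indexed by $\mathcal K_2$. Suppose that $\gain(a)\le1$, $\gain(b)\le1$, $\gain(\nu)\le\sqrt{h+1}$ and $\Cov(\nu_k)=I_{n_0}$. Define
\[
M=\frac1{NL}\sum_{k\in\mathcal K_2}\mathbf a_kF(\boldsymbol\nu_k)\mathbf b_k^* .
\]
Then $\E M=\frac1L\sum_{k\in\mathcal K_2}\Cov(a_k,b_k\mid\nu_k)$, and with probability at least $1-\delta$,
\begin{equation}\label{eq:signed}
\|M-\E M\|\le C\big(\eta+\sqrt h\,\size(a)\,\eta+h\eta^2\big).
\end{equation}
The middle term can be omitted if $a_k=w_k$ and $(b_k,\nu_k)$ depends only on times before $k$.
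\end{proposition}

\begin{proof}
Write $V_k=\boldsymbol\nu_k$ and $F_k=F(V_k)$. The Wishart identity $\E(V_kV_k^*)^2=N(N+n_0+1)I$ gives
\[
\E F_k=I_N,\qquad\E[V_kF_kV_k^*]=NI-\frac{N(N+n_0+1)-Nn_0}{N+1}I=0 .
\]
Decompose each of $a_k$ and $b_k$ into a linear function of $\nu_k$ and a centered remainder independent of $\nu_k$. Only the product of the two remainders contributes to $\E[\mathbf a_kF_k\mathbf b_k^*]$, and it contributes $N\Cov(a_k,b_k\mid\nu_k)$. This proves the formula for $\E M$.

Fix unit vectors $v,v'$, and put $s_k=\mathbf a_k^*v$, $t_k=\mathbf b_k^*v'$ and $\phi=\sum_ks_k^*F_kt_k$. The gradients of the $k$th summand with respect to $s_k$, $t_k$ and $V_k$ are
\[
F_kt_k,\qquad F_ks_k,\qquad-\frac{V_k(s_kt_k^*+t_ks_k^*)}{N+1}.
\]
Lemma~\ref{lem:tools}(a) gives $\|F_k\|_{L^4}^2\le C(1+d/N)$ and $\|V_k\|_{L^6}^2\le C(d+N)$. Also, $\|s_k\|_{L^6}^2\le CN\size(a)^2$ and $\|t_k\|_{L^6}^2\le CN$. By H\"older's inequality, the first two gradients have mean square at most $C(d+N)$. The third has mean square Frobenius norm at most $C(d+N)\size(a)^2$. The chain rule, the gain bounds and Lemma~\ref{lem:tools}(b) now give
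\[
\Var\phi\le CL(d+N)\big(1+h\size(a)^2\big).
\]
In the special case $a_k=w_k$, the summands are martingale differences, so $\Var\phi=\sum_k\E\|F_kt_k\|^2\le CL(d+N)$.

To bound the Hessian, let dots denote derivatives along a unit direction in the Gaussian variables of all $N$ rollouts. Then $\sum_k\|\dot s_k\|^2\le1$, $\sum_k\|\dot t_k\|^2\le1$ and $\sum_k\|\dot V_k\|_F^2\le h+1$. We have
\[
\ddot\phi=\sum_k\big(2\dot s_k^*F_k\dot t_k+2\dot s_k^*\dot F_kt_k+2s_k^*\dot F_k\dot t_k+s_k^*\ddot F_kt_k\big),
\]
where $\|\dot F_k\|\le2\|V_k\|\|\dot V_k\|/N$ and $\|\ddot F_k\|\le2\|\dot V_k\|^2/N$. Let
\[
J=d+N+\max_k\max\{\|V_k\|^2,\|s_k\|^2,\|t_k\|^2\}.
\]
Since $\|F_k\|\le J/N$, the Cauchy--Schwarz inequality gives $\|\nabla^2\phi\|\le ChJ/N$. For $q=5D\ge\log T$, Lemma~\ref{lem:tools}(a) gives $\|J\|_{L^q}\le C(D+N)$. Applying Lemma~\ref{lem:poly} and dividing by $NL$ proves \eqref{eq:signed}.
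\end{proof}

\subsection{Main Results and Insights}

Our first result applies to all estimators and needs no burn-in condition.

\begin{theorem}\label{thm:lower}
Let $n\ge3$, $p\ge1$, $m=\min\{p,\lfloor(n-1)/2\rfloor\}$ and $\ell=1+(\log T)/m$. For all $\epsilon\ge0$, $\sigma\ge1$, $N_r\ge0$ and $N_p,T\ge1$, and for every estimator, there is an instance on which, with probability at least $0.4$, the error is at least
\[
c\min\bigg\{1,\ \sqrt{\frac m{N_rT}},\ \ \epsilon+\sqrt{\frac m{N_pT}}+\min\Big\{\frac{\epsilon^2\sigma^2}\ell,\ \frac m{N_p\sqrt T}\Big\}\bigg\}.
\]
\end{theorem}

\begin{proof}
Let $0<\alpha_0\le1/2$. By a volume argument, the ball of radius $\alpha_0$ in $\R^m$ contains at least $8^m$ points at mutual distance at least $\alpha_0/8$. Note that $\|\Theta_a-\Theta_{a'}\|=\|a-a'\|$. Suppose that the corresponding laws of the data satisfy $\KL(P_a\|P_0)\le m/3$. By Fano's inequality \cite{tsybakov}, for one of these points the error is at least $\alpha_0/16$ with $P_a$-probability at least
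\[
1-\frac{m/3+\log2}{m\log8}\ge\frac12 .
\]
We use this with $\alpha_0=c\min\{1,\sqrt{m/(N_rT)},\tau\}$, for three values of $\tau$ and three choices of auxiliary system. A value $\tau=0$ needs no proof.

First, take $\tau=\epsilon$ and $\hat\Theta_k=\Theta_0$ for every $a$. The auxiliary data carry no information about $a$, and the divergence is $\|a\|^2N_rT/2\le m/3$.

Second, take $\tau=\sqrt{m/(N_pT)}$ and $\hat\Theta_k=\Theta_a$. The divergence is $\|a\|^2(N_r+N_p)T/2\le m/3$.

Third, take $\tau=\min\{\gamma/\ell,m/(N_p\sqrt T)\}$, and use Proposition~\ref{prop:kl} with $\beta=\min\{1,\gamma/(C_1\ell)\}$. For small $c$ we have $\alpha_0\le\beta/3$. Since $\alpha_0\le c$ and $\alpha_0\le cm/N_p$, we have $\alpha_0^2N_p\le c^2m$. The quantities $\alpha_0^2N_rT$ and $\alpha_0^2N_p^2T/m$ are also at most $c^2m$, so \eqref{eq:kl} is at most $m/3$. The random auxiliary system satisfies \eqref{eq:class} with probability at least $0.9$. Thus, with probability at least $0.4$, it satisfies \eqref{eq:class} and the error is at least $\alpha_0/16$. Conditioning on $(g_k,H_k)$ yields a deterministic instance on which this error occurs with probability at least $0.4$.

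Taking the largest of the three bounds proves the theorem.
\end{proof}

The matching upper bound holds for all $n$ and $p$, and for any number of rollouts.

\begin{theorem}\label{thm:upper}
Let $\delta\in(0,1)$ and $D=n+p+\log(T/\delta)$. Suppose that
\begin{equation}\label{eq:burn}
\epsilon^2\sigma^2\log(2\sigma)\le c,\qquad N_pT\ge CD\log(2\sigma),\qquad T\ge C\log\frac{2\sigma nN_p}\delta .
\end{equation}
On every instance, with probability at least $1-7\delta$, the error of Algorithm~\ref{alg} is at most
\[
C\bigg(\underbrace{\epsilon}_{\text{model difference}}+\underbrace{\sqrt{\frac D{N_pT}}}_{\text{noise}}+\underbrace{\min\Big\{\epsilon^2\sigma^2,\ \frac D{N_p\sqrt T}\Big\}}_{\text{time variation}}\bigg).
\]
\end{theorem}

\begin{proof}
We work on the event \eqref{eq:ols}. Note that $D/(N\sqrt T)\le\eta\le\eta_0+D/(N\sqrt T)$. If $\eta\ge\gamma$, the first bound in \eqref{eq:ols} proves the claim.

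Suppose now that $\eta<\gamma$. It suffices to bound the error by $C(\epsilon+\eta)$. We have $\eta_0\le\eta<\gamma\le c/h$, so \eqref{eq:ols} gives
\begin{equation}\label{eq:pilot}
\|(\tilde\Theta-\Theta)\Sigma^{1/2}\|\le C\sqrt\gamma .
\end{equation}
In particular, $\|\tilde A\|\le\rho_1$, $\|\tilde B\|\le2$ and $\|\tilde B-\bar B\|\le C\sqrt\gamma/\sigma=C\epsilon$. It remains to bound $\|\check A-\bar A\|$.

\emph{Step 1: separating the two windows.} Condition on the states up to time $2L$ and the inputs before time $2L$. This fixes $\tilde\Theta$ and $\mathbf x_{2L}$. Since $L\ge h$, the rest of the algorithm uses only inputs from time $2L$ onward and states from time $3L$ onward.

Given those inputs, the columns of $\mathbf x_{3L}$ are independent Gaussian vectors with covariance at least $I$. Replacing $\mathbf x_{2L}$ by zero leaves this covariance unchanged, and moves the mean by at most $\rho_1^L\|\mathbf x_{2L}\|_F$ in Frobenius norm. By Pinsker's inequality and the Markov property, the law of the data in use changes by at most this amount in total variation. Its expectation is at most $C\rho_1^L\sigma\sqrt{nN}\le\delta$, by \eqref{eq:burn}.

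At a cost of $\delta$ in probability, we may therefore assume that $\mathbf x_{2L}=0$ and that $\tilde\Theta$ is a fixed matrix satisfying \eqref{eq:pilot}. Extend $\tilde x_k$, $r_k$ and $y_k$ to all $k\ge2L$ by treating earlier inputs as zero. These are now linear sequences.

\emph{Step 2: bounding the gains.} Let $\tilde z_k=(\tilde x_k,u_k)$ and $\xi_k=(\hat\Theta_k-\tilde\Theta)\tilde z_k$. From the definitions,
\begin{equation}\label{eq:res}
y_k=\hat A_kr_k+\xi_k+w_k,\qquad r_{k+1}=y_k+\tilde A^h\tilde Bu_{k-h},\qquad r_{2L}=0 .
\end{equation}
We claim that $\size(\xi)\le C\sqrt\gamma$. The part $\Delta_k\tilde z_k$ has size at most $C\epsilon\sigma$. For the other part, fix $k$, and run $\Theta$ and $\tilde\Theta$ without noise, from rest at time $k-h$, with the same inputs. Call the resulting state-input pairs $z_j'$ and $z_j''$. Then $z_k''=\tilde z_k$, $\Cov(z_j')\preceq\Sigma$, and
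\[
x_{j+1}''-x_{j+1}'=\tilde A(x_j''-x_j')+(\tilde\Theta-\Theta)z_j' .
\]
By \eqref{eq:pilot} and (P2), both $(\tilde\Theta-\Theta)z'$ and $x''-x'$ have size at most $C\sqrt\gamma$. The claim follows, because
\[
(\tilde\Theta-\Theta)\tilde z_k=(\tilde\Theta-\Theta)z_k'+(\tilde A-\bar A)(x_k''-x_k').
\]
Now (P1) gives $\gain(\xi)\le C\sqrt{h\gamma}\le C$. Using \eqref{eq:res}, (P2) and $\sigma\rho_1^h\le1$, we obtain $\gain(r)\le C$.

\emph{Step 3: applying the signed weights.} For $k\in\mathcal K_2$ we have $\Cov(\tilde x_k)=\tilde P$. Whitening $\tilde x_k$ on the range of $\tilde P$ gives $\nu_k\sim\mathcal N(0,I_{n_0})$ with $F_k=F(\boldsymbol\nu_k)$. By (P1), $\gain(\nu)\le\sqrt{h+1}$. For a linear sequence $a$, write
\[
M(a)=\frac1{NL}\sum_{k\in\mathcal K_2}\mathbf a_kF_k\mathbf r_k^* .
\]
With $r_k'=(\hat A_k-\bar A)r_k/\epsilon$, equation \eqref{eq:res} gives
\begin{equation}\label{eq:err}
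\check A-\bar A=\big[\epsilon M(r')+M(\xi)+M(w)\big]M(r)^{-1}.
\end{equation}
We apply Proposition~\ref{prop:signed} to these four matrices, after rescaling by constants. Note that $h\eta^2\le\eta$.
\begin{itemize}
\item The noise $w_{k-1}$ is independent of $(r_k-w_{k-1},\nu_k)$, so $\Cov(r_k\mid\nu_k)\succeq I$. The deviation of $M(r)$ from its mean is at most $C\sqrt h\,\eta\le1/2$. Hence $M(r)\succeq\frac12I$.
\item Since $\gain(r')\le C$, we have $\|M(r')\|\le C+C\sqrt h\,\eta\le C$.
\item The vector $\xi_k$ is linear in $(\nu_k,u_k)$, and $u_k$ is independent of $(r_k,\nu_k)$. Hence $\E M(\xi)=0$, and $\|M(\xi)\|\le C(1+\sqrt{h\gamma})\eta\le C\eta$.
\item We have $\E M(w)=0$, and the last part of Proposition~\ref{prop:signed} gives $\|M(w)\|\le C\eta$.
\end{itemize}
Substituting into \eqref{eq:err} gives $\|\check A-\bar A\|\le C(\epsilon+\eta)$. The total failure probability is at most $2\delta+\delta+4\delta$.
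\end{proof}

\begin{coro}\label{cor:rate}
Fix $K\ge1$. Suppose that $n\ge3$, $n/K\le p\le Kn$, $T\le e^d$, and \eqref{eq:burn} holds with $\delta=1/28$. Then, for every $N_r\ge0$,
\begin{equation}\label{eq:rate}
\mathcal R\asymp\min\bigg\{\sqrt{\frac d{N_rT}},\ \ \epsilon+\sqrt{\frac d{N_pT}}+\min\Big\{\epsilon^2\sigma^2,\ \frac d{N_p\sqrt T}\Big\}\bigg\}.
\end{equation}
\end{coro}

\begin{proof}
Here $m\asymp d\asymp D$ and $\ell\asymp1$. By \eqref{eq:burn}, the second entry of the outer minimum is at most $C/\sqrt h\le C$, so Theorem~\ref{thm:lower} gives the lower bound. Theorem~\ref{thm:upper} attains the second entry. If $N_rT\ge CDh$, then Proposition~\ref{prop:ols}, applied to the true data with $\epsilon=0$, attains the first entry. Otherwise the first entry is at least $c/\sqrt h$, and the second is within a constant factor of the minimum.
\end{proof}

\begin{remark}\textbf{Interpretation of Corollary~\ref{cor:rate}.}
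For a time-invariant auxiliary system, the bias \eqref{eq:bias} is zero and least squares attains $\epsilon+\sqrt{d/(N_pT)}$. The last term of \eqref{eq:rate} is therefore the cost of time variation. It is dominated by the noise term when $N_p\ge d$, and by $\epsilon$ when $\epsilon\sigma^2\le1$. In the remaining cases, the error depends on how the samples are divided among rollouts. The proof of Proposition~\ref{prop:kl} explains why $N_p^2T$ appears: information about $a$ is carried by inner products between pairs of rollouts at the same time step.
\end{remark}

Finally, we bound what can be achieved by tuning the weights in \eqref{eq:wls}.

\begin{theorem}\label{thm:wls}
Fix $K\ge1$. There is a constant $c_0>0$, depending only on $K$, with the following property. Let $n\ge3$, $1\le p\le Kn$ and $\epsilon^2\sigma^2\le c_0$. Fix any nonrandom weights $q_k\ge0$ with $\max_t\pi_t\le c_0/d$. Then there is an instance on which, with probability at least $1/2$,
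\[
\|\Theta_{WLS}-\Theta\|\ge c\min\Big\{\epsilon^2\sigma^2,\ \sqrt{\frac d{N_p}},\ \sqrt{\frac d{N_rT}}\Big\}.
\]
The condition on $\pi$ holds for all weights if $\min\{N_r,N_p\}\ge d/c_0$. It holds for all constant weights if $\min\{N_r,N_p\}T\ge d/c_0$.
\end{theorem}

\begin{proof}
The last two statements hold because a weight shared by $j$ samples satisfies $\pi_t\le1/j$. Let $\mu_r$ be the total normalized weight of the true data, and $\mu_k$ that of the auxiliary data at time $k$. Define
\begin{equation}\label{eq:theta}
\theta^2=d\sum_t\pi_t^2=\frac{d\mu_r^2}{N_rT}+\frac d{N_p}\sum_k\mu_k^2,
\end{equation}
omitting the first term if $N_r=0$. Then $\theta^2\le c_0$.

We use two instances. For each, we choose a positive diagonal matrix $\Lambda$ with $\Lambda e_2=e_2$, and put
\[
a_t=x_t^+-\Theta z_t,\quad b_t=\Lambda^{-1}z_t,\quad G=\sum_t\pi_ta_tb_t^*,\quad\Omega=\sum_t\pi_tb_tb_t^*-I .
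\]
The normal equations are $(\Theta_{WLS}-\Theta)\Lambda(I+\Omega)=G$. When $\|\Omega\|\le1/2$, they give
\begin{equation}\label{eq:col}
(\Theta_{WLS}-\Theta)e_2=Ge_2-G(I+\Omega)^{-1}\Omega e_2 .
\end{equation}
In both instances, $a$ and $b$ will have bounded size and memory at most two, and hence bounded gain. By (P3), every entry of $G$ and $\Omega$ has variance at most $C\theta^2/d$. Lemma~\ref{lem:poly} with $q=5d+5$ and Markov's inequality show that, with probability at least $0.9$,
\begin{equation}\label{eq:events}
\begin{aligned}
\|G-\E G\|+\|\Omega-\E\Omega\|&\le C\sqrt{c_0},\\
\|e_3^*(G-\E G)\|+\|(\Omega-\E\Omega)e_2\|&\le C\theta .
\end{aligned}
\end{equation}

\emph{First instance.} Take $\Theta=0$, $\Delta_k=0$ and $\Lambda=\diag(I_n,\sigma I_p)$. Then $\E G=0$ and $\E\Omega=0$. Given the second coordinates of all states, the entries $G_{j2}$ with $j\ne2$ are independent centered Gaussians of variance $\sum_t\pi_t^2(e_2^*z_t)^2$. This variance is at least $c\sum_t\pi_t^2$ with probability at least $0.9$. To see this, apply Markov's inequality to the sum of $\pi_t^2$ over the indices where $|e_2^*z_t|$ is below a small constant.

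Since $n-1\ge cd$, we obtain $\|Ge_2\|\ge c\theta$ with probability at least $0.8$. By \eqref{eq:col} and \eqref{eq:events}, for small $c_0$ the error is at least $c\theta$ with probability at least $0.7$.

Let $\kappa>0$ be a small constant. In view of \eqref{eq:theta}, the first instance proves the theorem unless
\[
\theta<\kappa\gamma,\qquad\mu_r<\kappa,\qquad\max_k\mu_k<\kappa .
\]

\emph{Second instance.} In this remaining case, choose signs $s_1,\dots,s_T$ greedily so that $|\sum_{k=1}^{T-1}\mu_ks_k|\le\kappa$. Use \eqref{eq:hard} on the first three coordinates, with blocks of dimension one, true system $\Theta_0$, $H_0=0$, and $g_k=H_k=\epsilon s_k$ for $k\ge1$. Take $\Lambda=\diag(\sqrt{1+\sigma^2},I_{n-1},\sigma I_p)$.

For an auxiliary sample at time $k\ge1$, the matrix $\Cov(b_t)-I$ has entries $s_k\epsilon\sigma^2/\sqrt{1+\sigma^2}$ at $(1,2)$ and $(2,1)$, the entry $\gamma$ at $(2,2)$, and an entry in $[0,2\gamma]$ at $(3,3)$. Its other entries vanish. For every other sample, only the $(1,1)$ entry can be nonzero, and it lies in $[-1,0]$. Therefore
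\[
\|\E\Omega\|\le C(\kappa+\gamma),\qquad\|\E\Omega\,e_2\|\le\kappa\sqrt\gamma+\gamma .
\]
The only entries in the third row of $\E G$ that can be nonzero are
\[
\E G_{31}=\epsilon\sqrt{1+\sigma^2}\sum_{k\ge1}\mu_ks_k,\qquad\E G_{32}=\gamma\sum_{k\ge1}\mu_k\ge(1-2\kappa)\gamma .
\]
On the event \eqref{eq:events}, equation \eqref{eq:col} gives
\[
e_3^*(\Theta_{WLS}-\Theta)e_2\ge(1-2\kappa)\gamma-C\kappa\gamma-C(\kappa\sqrt\gamma+\gamma)^2\ge\gamma/2,
\]
provided that $\kappa$ and $c_0$ are small enough.
\end{proof}

\section{Examples to Illustrate Various Scenarios}

We illustrate the results in three regimes. These are consequences of the theorems and involve no simulations. Unless stated otherwise, the parameters satisfy the hypotheses of Corollary~\ref{cor:rate}.

\subsection{Scenario 1: $N_p$ is fixed and $T$ is increasing}

Let $N_r=0$, $N_p\ll d$ and $\epsilon\ll\gamma$. For example, one may have a single long record from a second plant whose parameters fluctuate. The minimax error has three phases:
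\[
\mathcal R\asymp\begin{cases}
\sqrt{d/(N_pT)},&T\le d/(N_p\gamma^2),\\
\gamma,&d/(N_p\gamma^2)\le T\le d^2/(N_p\gamma)^2,\\
\epsilon+d/(N_p\sqrt T),&T\ge d^2/(N_p\gamma)^2 .
\end{cases}
\]
By Proposition~\ref{prop:ols}, ordinary least squares is optimal in the first two phases. Algorithm~\ref{alg} is optimal in all three.

\textbf{Key Takeaway:} The error stalls while the amount of data grows by a factor of $d/N_p$. An accuracy $\tau$ with $\epsilon\ll\tau\ll\gamma$ requires on the order of $d^2/(N_p\tau^2)$ samples in total.

\subsection{Scenario 2: $\sigma$ is increasing}

Let $N_r=0$ and $N_p=1$, and fix a small accuracy $\tau\gg\epsilon$. With $\sigma=1$, on the order of $d/\tau^2$ samples suffice. Once $\epsilon^2\sigma^2\gg\tau$, on the order of $d^2/\tau^2$ samples are necessary, although the class of systems has not changed.

Theorem~\ref{thm:lower} also applies beyond the range of Corollary~\ref{cor:rate}. If $\sigma\ge1/\epsilon$ and $T\le m^2$, then $\ell\le2$, and the minimax error is bounded below by a constant, however small $\epsilon>0$ is.

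\textbf{Key Takeaway:} With few rollouts of a time-varying auxiliary system, a higher input-to-noise ratio can increase the worst-case sample complexity by a factor of order $d$.

\subsection{Scenario 3: Both $N_p$ and $T$ are increasing}

Take $N_r=\lceil d/c_0\rceil$, $N_p=N_rT$, $\epsilon=1/T$ and $\sigma=T^{3/4}$, where $C\log d\le T\le e^d$. Then $\gamma=T^{-1/2}$. By Theorem~\ref{thm:wls}, every fixed choice of $q_0,\dots,q_{T-1}$ has worst-case error at least $c/\sqrt T$. The true data alone already give this order. In contrast, Corollary~\ref{cor:rate} gives $\mathcal R\asymp1/T$.

\textbf{Key Takeaway:} Even with many rollouts, fixed nonnegative weights can lose a factor of order $\sqrt T$. A sharper analysis of \eqref{eq:wls} cannot recover this factor.

\section{Conclusion and future work}

Under the conditions of Corollary~\ref{cor:rate}, we determined the minimax error of identifying a contractive linear system with the help of a similar time-varying system. Time variation creates a plateau of height $\epsilon^2\sigma^2$. No estimator leaves it before $N_p^2T$ is of order $d^2/(\epsilon\sigma)^4$, and signed weights leave it at that point.

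Several cases remain open. Our bounds need not match when $p$ and $n$ have very different orders, and the upper bound does not cover the range where $\epsilon^2\sigma^2\log(2\sigma)$ exceeds a small constant. The hard true systems have states that are excited only by noise, so strong controllability assumptions may permit better rates. Theorem~\ref{thm:wls} does not cover weights chosen from the data. Finally, Algorithm~\ref{alg} relies on Gaussian inputs, and it would be useful to know what designed inputs of the same power can achieve.

\end{document}
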